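# A Random-Walk Approach to Blackbox Best of Both Worlds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dann, Wei and Zimmert showed that adversarial bandit algorithms that are stable under importance weighting can be converted into algorithms with $O(\sqrt T)$ adversarial regret, $O(\log T)$ stochastic regret, and square-root dependence on corruption. We give a short, elementary proof of this theorem. Their Corral meta-algorithm is replaced by a random walk on a finite ladder of probabilities, which we analyze by computing one sum in two ways. The proof uses no regularizer, Bregman divergence or second-order estimate. It needs a weaker stability assumption and saves a logarithm in the lower-order terms.

## 1 Introduction

A best-of-both-worlds algorithm has near-minimax regret against an adversary and logarithmic regret on stochastic losses, without knowing which it faces. Most such algorithms are instances of follow-the-regularized-leader (FTRL) designed for one problem. Dann, Wei and Zimmert (2023), henceforth DWZ, found a general construction. Their main theorem takes, for each action $\hat x$, an importance-weighting-stable (iw-stable) algorithm for the remaining actions. It returns an algorithm with the guarantees in the first row of Table 1.

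Their proof composes two reductions, Theorems 6 and 11 of their paper. One runs FTRL over $\hat x$ and the base algorithm, with a hybrid Tsallis and log-barrier regularizer and an adaptive bonus. Its analysis needs a general FTRL inequality, stability estimates for both regularizers, and a six-term regret decomposition. The other reduction searches for the right $\hat x$ and needs a case analysis of epoch lengths.

Our contributions are as follows. 1) We prove the main theorem with a simpler meta-algorithm. The whole proof is one lemma and a doubling argument (Appendices A and B), and it invokes no outside result. 2) We weaken the hypothesis and sharpen the conclusion. 3) The weaker hypothesis lets us derive the linear and contextual bandit results of DWZ from standard worst-case bounds. 4) We give a short treatment of their first reduction for a general exponent, and show that its printed hypothesis needs a small correction.

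| | Base algorithm | Adversarial | Corrupted stochastic |
|---|---|---|---|
| DWZ | iw-stable | $\sqrt{c_1T}+c_2\log^2T$ | $\frac{c_1\log T}{\Delta}+\sqrt{\frac{c_1C\log T}{\Delta}}+c_2\log T\log\frac C\Delta$ |
| Theorem 2 | stable (weaker) | $\sqrt{c_1T}+c_2\log T$ | $\frac{c_1\log T}{\Delta}+\sqrt{\frac{c_1C\log T}{\Delta}}+c_2\log T$ |

*Table 1: Regret up to absolute constants. Here $\Delta$ is the gap, $C$ is the corruption, and $c_1,c_2$ are the stability constants. Inside $\log(C/\Delta)$, read $C$ as at least a constant.*

## 2 Related Work

Testing a candidate against a learner for all other actions, in epochs of growing size, is due to Wei et al. (2022) and DWZ. We keep this architecture. Cancelling the base algorithm's regret by a negative term in $\max_t 1/q_t$ comes from Corral (Agarwal et al., 2017). Foster et al. (2020) and Luo et al. (2022) produce such terms with bonuses, and our tolls are bonuses paid in advance. Our last step is the self-bounding argument of Wei and Luo (2018) and Zimmert and Seldin (2019).

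Randomized finite-state machines for stochastic two-armed bandits are classical (Cover and Hellman, 1970), as are automata that keep their action probability on a grid (Thathachar and Oommen, 1979). Our grid imitates the steps of the log-barrier. Jin et al. (2023) showed how to make an arbitrary algorithm stable by discarding feedback, and Lemma 4 is a version of their idea.

Later work has applied the DWZ reduction (Kuroki et al., 2024), or obtained similar or finer bounds for particular problems by direct FTRL analyses (Ito et al., 2024; Zhao and Tan, 2026). We know of no earlier simplification of the reduction itself.

## 3 Preliminaries

There is an action set $\mathcal X$ with $|\mathcal X|\ge2$ and a known horizon $T\ge2$. In round $t$ the environment chooses $\ell_t\in[-1,1]^{\mathcal X}$. This choice may be random and may depend on earlier rounds, but not on the learner's current random draws. The learner plays $A_t\sim p_t$ and observes $\ell_{t,A_t}$, together with any other feedback the setting provides. Let

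$$\mathrm{Reg}(u)=\mathbb E\sum_{t=1}^T(\ell_{t,A_t}-\ell_{t,u}),\qquad M_u=\#\{t\le T:A_t\ne u\}.$$

The regret is $\max_u\mathrm{Reg}(u)$. Guarantees for a subroutine are assumed to hold in every environment of the setting. They therefore hold conditionally on the history at the time the subroutine starts.

The *adversarial regime* makes no further assumption. In the *corrupted stochastic regime* there are $x^\star\in\mathcal X$, $\Delta\in(0,2]$ and $C_t\ge0$ with $\mathbb E[\ell_{t,x}-\ell_{t,x^\star}\mid\text{past}]\ge\Delta-C_t$ for all $x\ne x^\star$. With $C=\sum_tC_t$, summing over rounds gives

$$\Delta\,\mathbb E M_{x^\star}\le \mathrm{Reg}(x^\star)+C,\qquad \mathrm{Reg}(u)\le\mathrm{Reg}(x^\star)+C-\Delta T\quad(u\neq x^\star).\tag{1}$$

The *stochastic regime* is the case $C=0$.

## 4 Main Techniques

### 4.1 Stability and the main theorem

In each round, a base algorithm is told an adaptively chosen $q_t\in(0,1]$ and proposes an action $B_t$. It receives the feedback for that action with probability $q_t$.

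**Definition 1.** A base algorithm is *$(c_1,c_2)$-stable* if, for each of its actions $u$ and each stopping time $\tau\le T$,

$$\mathbb E\sum_{t\le\tau}(\ell_{t,B_t}-\ell_{t,u})\le\mathbb E\left[\sqrt{\frac{c_1\tau}{q_{\min}}}+\frac{c_2}{q_{\min}}\right],\qquad q_{\min}=\min_{t\le\tau}q_t .$$

The $\frac12$-iw-stability of DWZ is the same inequality with $\sum_{t\le\tau}1/q_t$ in place of the larger quantity $\tau/q_{\min}$. It therefore implies stability with the same constants.

**Theorem 2.** *Let $c_1\ge1$ and $c_2\ge0$. Suppose that for every $\hat x\in\mathcal X$ we have a $(c_1,c_2)$-stable algorithm over $\mathcal X\setminus\{\hat x\}$. Then Algorithm 2 has regret*

$$O\big(\sqrt{c_1T}+c_2\log T\big)$$

*in the adversarial regime, and regret*

$$O\left(\frac{c_1\log T}{\Delta}+\sqrt{\frac{c_1C\log T}{\Delta}}+c_2\log T\right)$$

*in the corrupted stochastic regime.*

Round $c_1$ up to an integer. We may assume $T>c_1$, since otherwise the trivial bound $2T$ suffices. Let $m=\lceil\log_4(T/c_1)\rceil=O(\log T)$. For $k=1,\dots,m$, define

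$$L_k=m-k+1,\qquad N_k=c_14^kL_k,\qquad R_k=c_12^kL_k .$$

Epoch $k$ will deviate from its candidate at most $N_k$ times and have regret about $R_k$.

### 4.2 Within an epoch: a walk on a ladder

Fix $k$, and let $\varepsilon=2^{-k}$ and $\gamma=4^{k-m}$. Define

$$r_0=0,\qquad r_{j+1}=\min\{1,\ r_j+\varepsilon(r_j+\gamma)\}.$$

Let $n$ be the first index with $r_n=1$, and $s$ the first with $r_s\ge\frac12$. The ladder has *rungs* $1,\dots,n$. For $1\le i<n$, *edge* $i$ joins rungs $i$ and $i+1$. Using the decreasing function

$$g(q)=\min\left\{\frac{c_1}{\varepsilon q},\sqrt{\frac{c_1T}{q}}\right\}+\frac{c_2}{q},$$

give edge $i$ a *length* $w_i$ and a *toll* $b_i\ge0$:

$$w_i=\frac{3}{\min\{r_i,1-r_i\}},\qquad b_i=\begin{cases}g(r_i)-g(r_{i+1})&i<s,\\0&i\ge s.\end{cases}$$

The current *price* $W_i$ of the edge is $w_i+b_i$ if it has not yet been crossed, and $w_i$ otherwise.

> **Algorithm 1: Ladder$(\hat x,k)$**
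>
> Start a fresh base algorithm over $\mathcal X\setminus\{\hat x\}$ and set $j=s$. Repeat the following until $N_k$ proposals have been played or the horizon is reached.
>
> 1. Send $q_t=r_j$ to the base algorithm and receive its proposal $B_t$.
> 2. With probability $r_j$, play $B_t$ and forward the feedback. Then, if $j>1$, move to rung $j-1$ with probability $\dfrac{1+\ell_{t,B_t}}{r_jW_{j-1}}$.
> 3. Otherwise, play $\hat x$. Then move to rung $j+1$ with probability $\dfrac{1+\varepsilon+\ell_{t,\hat x}}{(1-r_j)W_j}$.

Both fractions are probabilities, because their numerators lie in $[0,3]$ and their denominators are at least $3$. Step 3 never occurs on rung $n$.

**Lemma 3.** *Against every $u\in\mathcal X$, the expected regret of Ladder$(\hat x,k)$ is at most $16R_k+5c_2m$.*

The proof is in Appendix A.

**Ideas of the ladder.** The regret of the base algorithm is at most $\varepsilon$ per round plus $g(q_{\min})$. We pay for the first part by adding $\varepsilon$ to the candidate's loss. The second part depends only on the lowest rung visited, and the tolls telescope to it.

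In FTRL, a large bonus moves the iterate a long way, so the regularizer must be designed to withstand it. A large toll only makes a move less likely, so it needs no such care. Moreover, the transition probabilities are affine in the losses, so the effect of one round can be computed exactly.

### 4.3 Across epochs: choosing the candidate

> **Algorithm 2: Best of both worlds via ladders**
>
> Let $k_0$ be the largest $k\le m$ with $R_k\le2(c_1+c_2)m$. Choose $\hat x_{k_0}$ arbitrarily. For $k=k_0,k_0+1,\dots$, until the horizon is reached:
>
> 1. Run Ladder$(\hat x_k,k)$.
> 2. Let $\hat x_{k+1}$ be a most frequent action among the $N_k$ proposals played in this epoch.

The index $k_0$ exists because $R_1=2c_1m$. No epoch after $m$ begins, because $N_m\ge T$. Appendix B derives Theorem 2 from Lemma 3.

**Ideas of the epoch rule.** An epoch is measured by its number of non-candidate plays, and the bound in Lemma 3 does not depend on its duration. Whichever action $u$ we compare with, the learner cannot complete two consecutive epochs without often playing something other than $u$. Thus $M_u$ controls the index of the last epoch, and hence the regret.

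## 5 Case Study: Linear and Contextual Bandits

Definition 1 can be met without looking inside the base algorithm.

**Lemma 4.** *Suppose the setting permits rounds in which all losses are zero. Suppose also that, for some $c\ge1$ and every horizon $S$, there is an algorithm over $\mathcal Y$ with regret at most $\sqrt{cS}$. Then there is a $(100c,0)$-stable algorithm over $\mathcal Y$.*

The proof is in Appendix C. We apply the lemma to two standard bounds.

- For linear bandits on a finite set $\mathcal Y\subset\mathbb R^d$, EXP2 has regret $O(\sqrt{dS\log|\mathcal Y|})$ (Bubeck et al., 2012). Its analysis needs only that the observed loss is bounded and has conditional mean linear in the action.
- For contextual bandits with $K$ arms and a finite policy class $\mathcal Y$, EXP4 without mixing has regret $O(\sqrt{KS\log|\mathcal Y|})$ (Bubeck and Cesa-Bianchi, 2012, Section 4.2).

Taking $\mathcal Y=\mathcal X\setminus\{\hat x\}$ and applying Theorem 2 recovers Corollaries 12 and 13 of DWZ.

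**Corollary 5.** *Let $c=d\log|\mathcal X|$ for linear bandits and $c=K\log|\mathcal X|$ for contextual bandits. In each setting, one algorithm has regret $O(\sqrt{cT})$ in the adversarial regime and $O\big(c\log(T)/\Delta+\sqrt{cC\log(T)/\Delta}\big)$ in the corrupted stochastic regime.*

## 6 More Adaptations: The First Reduction for General Exponents

Theorem 2 does not pass through the local self-bounding condition of DWZ. Since their first reduction (their Theorem 6) is useful on its own, we treat it here.

Fix $\alpha\in(0,1)$ and $c_0,c_1,c_2\ge1$. Let $\mathcal A$ be an algorithm that takes a candidate $\hat x$ and satisfies, for all $u$ and all stopping times $\tau\le T$,

$$\mathbb E\sum_{t\le\tau}(\ell_{t,A_t}-\ell_{t,u})\le\min\Big\{c_0^{1-\alpha}\,\mathbb E[\tau^\alpha],\ (c_1\log T)^{1-\alpha}\,\mathbb E[V^\alpha]\Big\}+c_2\log T,\tag{2}$$

where $V=\sum_{t\le\tau}(1-\mathbb I\{u=\hat x\}p_{t,u})$.

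**Proposition 6.** *Let $c=c_1\log T$ and $h=\lceil c_2\log T\rceil$. Run $\mathcal A$ from any candidate. After rounds $h,2h,4h,\dots$, make a most played action so far the candidate, and restart $\mathcal A$ only if the candidate changes. The regret is $O(c_0^{1-\alpha}T^\alpha+c_2\log^2T)$ in the adversarial regime and*

$$O\Big(c\,\Delta^{-\frac{\alpha}{1-\alpha}}+c^{1-\alpha}(C/\Delta)^\alpha+h\log\tfrac{4+C}{\Delta}\Big)$$

*in the corrupted stochastic regime. The constants depend only on $\alpha$.*

These are the bounds stated by DWZ. Their hypothesis, however, has $(\mathbb E\tau)^\alpha$ and $(\mathbb EV)^\alpha$ in (2), and this weaker form is not enough for their algorithm. Appendix D proves Proposition 6 and gives a counterexample for the weaker form. By Theorem 2, their main theorem is unaffected.

## 7 Conclusion

The blackbox best-of-both-worlds theorem follows from counting the edge crossings of a random walk. Like the original, our reduction needs to know $T$, $c_1$ and $c_2$, and its stochastic bound requires a unique best action and depends on the smallest gap. We have not treated the extensions in DWZ to graphs without self-loops, data-dependent bounds or MDPs.

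## Appendix A Analysis for the Ladder (Algorithm 1 / Lemma 3)

Number the rounds of the epoch $1,\dots,\tau$, and drop the subscript from $L_k,N_k,R_k$. Let $d_t=\ell_{t,B_t}-\ell_{t,\hat x}$ and $v=\mathbb I\{u\ne\hat x\}$.

On average, the learner loses $q_td_t$ more than $\hat x$ in round $t$, and $(q_t-1)d_t$ more than $B_t$. Since $\sqrt{c_1\tau/q}\le\varepsilon\tau+c_1/(\varepsilon q)$ and $\tau\le T$, stability bounds the regret of the base algorithm by $\mathbb E[\varepsilon\tau+g(q_{\min})]$. For either value of $v$, the expected regret $\rho$ of the epoch against $u$ therefore satisfies

$$\rho\le\mathbb E\Big[\sum_{t\le\tau}\big((q_t-v)d_t+v\varepsilon\big)+v\,g(q_{\min})\Big].\tag{3}$$

Charge $(r_i-v)W_i$ for each downward crossing of edge $i$, and $-(r_i-v)W_i$ for each upward crossing, using the price just before the crossing. Let $Z$ be the total charge. We compute it in two ways.

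**Round by round.** Suppose round $t$ starts on rung $j$, and condition on the past, $\ell_t$ and $B_t$. Put $y=1+\ell_{t,B_t}\in[0,2]$ and $z=1+\varepsilon+\ell_{t,\hat x}\ge0$. The walk moves down with probability $y/W_{j-1}$ if $j>1$, and up with probability $z/W_j$ if $j<n$. The prices cancel, so the expected charge is

$$\begin{aligned}\mathbb I\{j>1\}(r_{j-1}-v)y-\mathbb I\{j<n\}(r_j-v)z&\ge(r_j-v)(y-z)-(r_j-r_{j-1})y\\&\ge(q_t-v)(d_t-\varepsilon)-2\varepsilon(q_t+\gamma).\end{aligned}$$

The first inequality removes the indicators, which is valid because $r_0-v\le0\le r_n-v$. Now $\mathbb E\sum_{t\le\tau}q_t$ is the expected number of proposals played, which is at most $N$. Hence

$$\mathbb EZ\ge\mathbb E\sum_{t\le\tau}\big((q_t-v)d_t+v\varepsilon\big)-3\varepsilon N-2\varepsilon\gamma T.\tag{4}$$

**Edge by edge.** The crossings of an edge alternate in direction. Apart from the toll, their charges cancel in pairs, leaving at most one crossing directed away from rung $s$. That crossing contributes $(r_i-v)w_i\le r_iw_i=3$ if $i<s$, and $(v-r_i)w_i\le(1-r_i)w_i=3$ if $i\ge s$.

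Each crossed edge $i<s$ also contributes $(r_i-v)b_i$ once, on its first crossing, which is downward. The tolls of these edges sum to at least $g(q_{\min})-g(r_s)$. Thus, on every path,

$$Z\le3n+\sum_{i<s}r_ib_i+g(r_s)-v\,g(q_{\min}).\tag{5}$$

**Collecting terms.** Combining (3), (4) and (5) gives

$$\rho\le3\varepsilon N+2\varepsilon\gamma T+3n+g(r_s)+\sum_{i<s}r_ib_i .$$

The parameters satisfy $\varepsilon N=R=c_1L/\varepsilon$, $\ \gamma T\le c_1/\varepsilon^2$, $\ 1/\gamma=4^{L-1}$ and $r_1=\varepsilon\gamma\ge4^{-m}$. We bound the terms in order.

- The first two terms total at most $5R$.
- Since $r_{n-1}=\gamma((1+\varepsilon)^{n-1}-1)<1$ and $2^\varepsilon\le1+\varepsilon$, we have $2^{\varepsilon(n-1)}<1+1/\gamma\le2^{2L-1}$. Hence $3n\le6L/\varepsilon\le6R$.
- We have $g(r_s)\le g(\frac12)\le2R+2c_2$.
- Summation by parts and the monotonicity of $g$ give
$$\sum_{i<s}r_ib_i\le\sum_{i<s}(r_i-r_{i-1})g(r_i)\le r_1g(r_1)+\int_{r_1}^1g(q)\,dq .$$
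In the integral, bound the minimum in $g$ by its second entry for $q\le\gamma$ and by its first entry for $q>\gamma$. The right side is then at most
$$\frac{c_1}\varepsilon+c_2+2\sqrt{c_1\gamma T}+\frac{c_1}{\varepsilon}\ln\frac1\gamma+c_2\ln\frac1{r_1}\le3R+3c_2m .$$

Altogether, $\rho\le16R+5c_2m$. ∎

## Appendix B Analysis for the Reduction (Algorithm 2 / Theorem 2)

The definitions give $R_k\le R_{k+1}\le2R_k$, $\ N_k\le N_{k+1}$, $\ R_k^2\le c_1mN_k$, and

$$\sum_{i\le k}R_i\le c_12^k\sum_{j\ge0}2^{-j}(L_k+j)\le4R_k .$$

Fix $u$, and let $\kappa$ be the last epoch that begins. Apply Lemma 3 conditionally at the start of each epoch. Since $R_k>2c_2m$ for $k>k_0$,

$$\mathrm{Reg}(u)\le\mathbb E\sum_{k=k_0}^{\kappa}(16R_k+5c_2m)\le5c_2m+76\,\mathbb ER_\kappa.\tag{6}$$

**Adversarial regime.** Substitute $R_\kappa\le R_m=c_12^m\le2\sqrt{c_1T}$ into (6).

**Corrupted stochastic regime.** If $\kappa\le k_0+1$, then $R_\kappa\le4(c_1+c_2)m$. Otherwise, epochs $\kappa-2$ and $\kappa-1$ were both completed, and there are two cases.

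- If $\hat x_{\kappa-1}=u$, all $N_{\kappa-1}$ proposals played in epoch $\kappa-1$ differ from $u$.
- If $\hat x_{\kappa-1}\ne u$, at least half of the $N_{\kappa-2}$ proposals played in epoch $\kappa-2$ differ from $u$.

In both cases $N_{\kappa-2}\le2M_u$, so $R_\kappa\le4R_{\kappa-2}\le4\sqrt{2c_1mM_u}$. By (6) and Jensen's inequality,

$$\mathrm{Reg}(u)\le\sqrt{a\,\mathbb EM_u}+b,\qquad a=O(c_1\log T),\quad b=O((c_1+c_2)\log T).\tag{7}$$

If $C>\Delta T$, the adversarial bound already implies the claim. Otherwise, (1) shows that the regret equals $\rho=\mathrm{Reg}(x^\star)$, and we may assume $\rho>0$. Then (1) and (7) give

$$\rho\le\sqrt{\frac{a(\rho+C)}\Delta}+b\le\frac\rho2+\frac a{2\Delta}+\sqrt{\frac{aC}\Delta}+b .$$

Rearranging and using $\Delta\le2$ proves the theorem. ∎

## Appendix C Analysis for Arbitrary Base Algorithms (Lemma 4)

View an algorithm as a map from its past actions and feedback to a distribution over actions. Let $\theta_t$ and $\lambda_t$ be the largest integer powers of two not exceeding $\min_{i\le t}q_i$ and $t$, respectively. A *block* is a maximal interval on which $(\theta_t,\lambda_t)$ has a constant value $(\theta,\lambda)$. It has at most $\lambda$ rounds. We arrange that, conditionally on its start, each block has expected regret at most $2\sqrt{c\lambda/\theta}$ up to time $\tau$.

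If $\theta\lambda<1$, propose anything. The regret is at most $2\lambda\le2\sqrt{\lambda/\theta}$.

Otherwise, run a copy of the given algorithm with the integer horizon $S=\theta\lambda$. In each round, draw a fresh proposal from its current distribution. When feedback arrives, *keep* the round with probability $\theta/q_t$. Update the copy only on kept rounds, and replace it by a fresh copy after $S$ of them.

Each round is kept with probability $\theta$, independently of its losses and proposal. The kept rounds of one copy therefore form an adaptive environment of horizon $S$, once we pad them with zero losses if the copy is interrupted. Conditionally on the start of the copy, its expected regret over all its rounds is $1/\theta$ times its expected regret over the kept rounds. This is at most $\sqrt{cS}/\theta=\sqrt{c\lambda/\theta}$. The expected number of copies in the block is at most $1+\theta\lambda/S=2$, which gives the bound for one block.

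The ratio $\lambda/\theta$ at least doubles from block to block, and is at most $2\tau/q_{\min}$ in the last one. The total expected regret is thus at most

$$\frac{2\sqrt2}{1-2^{-1/2}}\,\mathbb E\sqrt{c\tau/q_{\min}}\le\mathbb E\sqrt{100c\tau/q_{\min}}.\qquad∎$$

## Appendix D Analysis for General Exponents (Proposition 6)

**Proof of Proposition 6.** The runs of $\mathcal A$ end at distinct checkpoints $2^ih$ or at $T$. For any $\sigma$, there are therefore $O(\log(2+\sigma/h))$ runs that end by time $\sigma$, and their lengths satisfy $\sum_i\tau_i^\alpha=O(\sigma^\alpha)$. Taking $\sigma=T$ and summing (2) over the runs gives the adversarial bound.

Now fix $u$, and let $\sigma$ be the last round whose candidate is not $u$, with $\sigma=0$ if there is none. If $\sigma>h$, the last checkpoint before round $\sigma$ is at least $\sigma/2$. Since $u$ was not selected there, $M_u\ge\sigma/4$. So in all cases $\sigma\le h+4M_u$.

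For the runs that end by $\sigma$, use $V\le\tau$. At most one run follows them. Its candidate is $u$, so its $V$ is at most $\sum_{t\le T}(1-p_{t,u})$, which has expectation $X=\mathbb EM_u$. Summing (2) and using Jensen's inequality and $c^{1-\alpha}h^\alpha\le c+h$, we get

$$\mathrm{Reg}(u)=O\big(c+c^{1-\alpha}X^\alpha+h\log(2+X/h)\big).\tag{8}$$

This proves the claim whenever $X\le2C/\Delta$, which holds for every $u$ if $C>\Delta T$. By (1), the remaining case is $u=x^\star$ with $X\le2\,\mathrm{Reg}(x^\star)/\Delta$. Substitute this into (8). According to which of the three terms is largest, $\mathrm{Reg}(x^\star)$ is $O(c)$, $O(c\Delta^{-\alpha/(1-\alpha)})$ or $O(h\log(4/\Delta))$. Each is within the claimed bound. ∎

**Why the power belongs inside the expectation.** Algorithm 1 of DWZ starts from a uniformly random candidate. It ends an epoch once the epoch is twice as long as the previous one and some non-candidate accounts for half of its plays. That action becomes the next candidate. The initial "previous length" is $c_2\log T$.

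Take $\alpha=\frac12$, two actions, full information, large $T$ and $p=1/\log T$. Each run of $\mathcal A$ declares itself *stubborn* with probability $p$. A stubborn run plays $\hat x$ until its regret after $t$ of its own rounds exceeds $\sqrt{t/p}$. Any other run plays the other action until its regret is positive. Both then switch to exponential weights with a decreasing learning rate, whose regret is $O(\sqrt t)$ on every prefix (Cesa-Bianchi and Lugosi, 2006, Theorem 2.3).

By Cauchy–Schwarz, $\mathbb E[\mathbb I\{\text{stubborn}\}\sqrt{\tau/p}]\le\sqrt{\mathbb E\tau}$. So $\mathcal A$ has regret $O(\sqrt{\mathbb E\tau})$ at every stopping time. Its regret is also at most $2\,\mathbb EV\le2\sqrt{T\,\mathbb EV}$. Thus the weaker form of (2) holds with $c_0=O(1)$, $c_1=4T$ and $c_2=1$, and the stated adversarial bound would be $O(\sqrt T)$.

Let all losses be zero, except that action 1 has loss $1$ in the last $D=\lfloor\frac12\sqrt{T\log T}\rfloor$ rounds. While losses are zero, non-stubborn epochs end as early as allowed. There are therefore $\Theta(\log T)$ chances to start a stubborn run before time $T/2$, and one starts with probability $\Omega(1)$. By symmetry, its candidate is action 1 with conditional probability $\frac12$. In the last $D$ rounds this run has age $t\ge T/4$, so $\sqrt{t/p}\ge D$, and it plays its candidate to the end. The regret against action 2 is therefore $\Omega(\sqrt{T\log T})$.
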